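# Exactly Minimax and Instance-Optimal Blacklisting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator receives bounded scores from a node and must decide when, if ever, to expel it. Only the mean scores of honest and malicious nodes are known, and honest nodes depart at rate $\lambda$. Dimitrakakis and Mitrokotsa gave a worst-case loss bound of order $1/\lambda$ for this problem. Under the same assumptions, we give an algorithm (MIRA) that attains the minimax loss exactly. This loss is of order $\ln(1/\lambda)$. For every fixed distribution of malicious scores, MIRA is also within an additive constant of every minimax policy designed for that distribution. Uniformly over distributions, its normalised excess loss is $\frac14\ln\ln(1/\lambda)+O(1)$, and we prove a matching lower bound. The corresponding guarantee for universal portfolio tests has coefficient $\frac12$.

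## I. Introduction

A network earns money from its honest nodes and loses money on its malicious ones. The operator sees neither the types nor the payments. It sees only a score for each node in each period, such as the output of an intrusion detector. Blacklisting is permanent, so acting early risks a long stream of income, while acting late prolongs an attack.

Dimitrakakis and Mitrokotsa [1] formalised this problem and proposed the HiPER algorithm. Their main theorem bounds its expected loss, relative to an oracle that knows the types, by
$$\mathcal L_1=\frac{g(\Delta^2+2)}{\lambda(\Delta^2+2\lambda)}.$$
Here $g$ is the gain per period from an honest node, $\lambda$ is its departure rate, and $\Delta$ is the gap between the two mean scores. Expelling every node at once loses at most $g/\lambda<\mathcal L_1$, so there is much room for improvement.

We ask how small the worst-case loss can be, and whether a policy attaining it must be slow on attackers that are easy to recognise. Sections II and III give the model. Section IV presents the algorithm and the main theorem, Section V gives the matching lower bound, and Section VI concludes. The technical proofs are in the appendix.

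### A. Background

Blacklisting is a discounted form of sequential testing with power one. For two known distributions, the one-sided sequential probability ratio test is optimal [2], [3]. Randomly rounding bounded observations to bits, as in [4], makes that test applicable here. Our Lemma 1 is an application of these two known ideas.

Rounding discards information. For a test of level $e^{-b}$ and an alternative $P$, the appropriate benchmark for the expected sample size is $b/K_P$, where $K_P$ is the divergence of Honda and Takemura [5]. This benchmark is attainable to first order [6], [7]. The regret bound for universal portfolios [8], [9], together with Wald's identity, gives
$$K_P\,\mathbb E_PN\le b+\tfrac12\ln b+O(1).\tag{1}$$
Orabona [10] studies how the expected time of such tests depends on the prior, and Deep and Agrawal [11] prove a central limit theorem for a related stopping time. When the alternative mean ranges over an interval in an exponential family, Pollak [12] showed that $\frac12\ln b$ is the minimax excess; see also [13].

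In blacklisting, the alternative mean is known and the shapes of the distributions are not. Arnold and Clerico [14] treat this pair of hypotheses for a single observation. They find that the best worst-case bet differs from the bet of least regret, and they leave the multi-round problem open. Two other results are close in spirit to ours. For independent data, Ming et al. [15] remove the portfolio penalty at a *fixed* sample size. In exponential families, Hao and Grünwald [16] avoid a logarithmic penalty for nuisance parameters by conditioning on a sufficient statistic.

### B. Our contributions

First, we show that knowing the malicious mean removes the term $\frac12\ln b$ from (1) for every fixed $P$. This holds with no parametric assumption, and even when the honest distribution changes at every step. The tool is HiPER's own statistic, the distance between an average score and the malicious mean, which we use as a penalty on the threshold.

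Second, we obtain this adaptivity at no cost in the worst case. The algorithm is exactly minimax for all values of the costs and of $\lambda$.

Third, we show that the uniform price of adaptation is $\frac14\ln b+O(1)$.

## II. Preliminaries

We use the model of [1] and consider one node at a time.

**Assumption 1.** The node is permanently honest ($\mathcal U$) or permanently malicious ($\mathcal Q$). An honest node leaves at a time $H$, independent of everything else, with $\mathbb P(H>n)=(1-\lambda)^n$ and $0<\lambda<1$. A malicious node stays until removed.

**Assumption 2.** The scores $x_1,x_2,\ldots\in[0,1]$ are independent and need not be identically distributed. Each has mean $u$ if the node is honest and mean $q$ if it is malicious.

We take $0<u<q<1$; the case $q<u$ follows by reflecting the scores. Put
$$\Delta=q-u,\qquad \gamma=-\ln(1-\lambda),\qquad z=\gamma+\ln(1/u),$$
$$K=\mathrm{kl}(q,u)=q\ln\frac qu+(1-q)\ln\frac{1-q}{1-u},\qquad \mu=K+\gamma .$$

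A *bet* $w\in[0,1]$ multiplies our evidence by
$$f_w(x)=1-w+wx/u .$$
This factor lies in $[0,1/u]$ and has mean one for honest scores. We write $f$ for the factor with $w=\Delta/(1-u)$, which is the worst-case optimal bet of [14]. It satisfies $f(1)=q/u$ and $f(0)=(1-q)/(1-u)$.

For a distribution $P$ on $[0,1]$ with mean $q$, define
$$K_P=\max_{0\le w\le1}\mathbb E_P\ln f_w(X),\qquad \mu_P=K_P+\gamma,$$
and let $w_P$ be the unique maximiser. Concavity of $\ln f$ gives $K_P\ge K$, and $\ln a\le a-1$ gives $K_P\le w_P\Delta/u$. Hence
$$K\le\mu\le\mu_P\le z,\qquad w_P\ge uK/\Delta.\tag{2}$$
The symbol $\mathbb E_P$ also denotes expectation for i.i.d. scores with law $P$. Throughout, $C$ is a positive constant that depends only on $u,q$ and may change from line to line.

## III. The loss model

A policy is a possibly randomised stopping time $N\in\{0,1,\ldots,\infty\}$, at which the node is removed if it is still present. An honest node yields $g>0$ per period and a malicious node costs $\ell>0$ per period. The loss $L$ relative to the oracle satisfies
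$$\mathbb E[L\mid\mathcal Q]=\ell\,\mathbb EN,\qquad 
\mathbb E[L\mid\mathcal U]=g\,\mathbb E(H-N)^+=\frac g\lambda\,\mathbb Ee^{-\gamma N}.$$

The *worst-case loss* of a policy is the supremum of these quantities over both types and all laws allowed by Assumption 2. Let $V$ be its infimum over policies, and put
$$b=\ln\frac{g}{\lambda V}.$$
Call a policy *safe* if its honest loss never exceeds $V$, that is, if $\mathbb Ee^{-\gamma N}\le e^{-b}$ for every honest law. Every minimax policy is safe.

To compute $V$, draw $y_t\sim\mathrm{Bernoulli}(x_t)$ and set
$$S_t=\sum_{i\le t}(\ln f(y_i)+\gamma),\qquad \bar S_t=\max_{0\le i\le t}S_i .$$
The term $\gamma$ appears because staying in the network is itself evidence of malice. For $a\ge0$, define
$$\tau_a=\inf\{t\ge0:S_t\ge a\},\quad \tau_a^+=\inf\{t\ge 0:S_t>a\},\quad 
\Phi(a)=\sum_{t\ge0}\mathbb E\big[e^{-\max\{a,\bar S_t\}}\mid\mathcal Q\big].$$
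Let $W$ be the Lambert function, the inverse of $v\mapsto ve^v$ on $[0,\infty)$.

**Lemma 1.** There are $h\ge0$ and a policy $\tau$, which chooses between $\tau_h$ and $\tau_h^+$ by an initial biased coin toss, whose expected loss is $V$ for every honest and every malicious law. Moreover, $h\le b\le h+z$,
$$V=\max_{a\ge0}\frac{\Phi(a)}{e^{-a}/\ell+\lambda\Phi(0)/g},\tag{3}$$
and
$$0\le V-\frac\ell\mu W\!\Big(\frac{g\mu}{\ell\lambda}\Big)\le\frac{\ell\,(\gamma+\ln(q/u))^2}{8\mu}.\tag{4}$$

Consequently, as $\lambda\to0$ with the other parameters fixed, both $b$ and $KV/\ell$ equal $\ln(1/\lambda)-\ln\ln(1/\lambda)+O(1)$. For example, take $u=\frac14$, $q=\frac34$, $g=\ell=1$ and $\lambda=10^{-3}$. Then (4) gives $8.6<V<9$, whereas $\mathcal L_1>8900$.

The policy $\tau$ is equally slow on all attackers. With the same means and the constant score $x_t=q$, we have $K_P=2K$, so $\tau$ asymptotically takes twice as long as necessary.

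## IV. The MIRA algorithm

The Minimax Instance-optimal Response Algorithm rounds each score twice. If the two roundings rarely disagree, the scores are nearly binary, and it follows $\tau$. Otherwise it switches to a pair of tests. The first protects the worst-case guarantee, and the second searches over a grid of bets.

With $h$ and $\tau$ from Lemma 1, define
$$m=\Big\lfloor\frac h{2z}\Big\rfloor,\qquad d=\ln\frac{f(1/2)}{\sqrt{f(0)f(1)}}>0,\qquad k=\Big\lceil\frac{2z+\ln2}{d}\Big\rceil,\qquad \kappa=\frac1{uf(1/2)}>1,$$
$$h_1=h+z+\ln2,\qquad h_2=h_1+k\ln\kappa+\ln(34/\Delta).$$
When $m\ge1$, let $J=\lfloor\sqrt m\rfloor$. The bets and their weights are
$$w_j=1-(j/J)^2\quad(0\le j\le J),\qquad \omega_0=1,\qquad \omega_j=\max\{j/J,\,J^{-1/2}\}\quad(j\ge1).$$

**Algorithm 1 (MIRA).**

1. At each step, draw $y_t,y_t'\sim\mathrm{Bernoulli}(x_t)$, independently given $x_t$. Maintain $S_t$ and
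$$B_t=\sum_{i\le t}\Big(\ln f\big(\tfrac{y_i+y_i'}2\big)+\gamma\Big),\qquad Z_t^j=\sum_{i\le t}\big(\ln f_{w_j}(x_i)+\gamma\big).$$
2. Let $M$ be the number of $t\le m$ with $y_t\ne y_t'$, and let $A=\{M\ge k\}$.
3. If $A$ fails, remove the node at time $N=\tau$.
4. If $A$ holds, let $\theta$ be the average of $x_{m+1},\ldots,x_{2m}$ and put $\varphi=1/(1+m(\theta-q)^2)$. Remove the node at time $N=\min\{T,T_0,\ldots,T_J\}$, where
$$T=\inf\{t:B_t\ge h_1\},\qquad T_j=\inf\{t\ge2m:Z_t^j\ge h_2-\ln(\omega_j\varphi)\}.$$

All increments are at most $z$, and $2mz\le h$. Thus no test stops before time $2m$, and $N$ is a stopping time. Once $\tau$ is calibrated, each step takes $O(1+\sqrt m)$ operations.

We first bound the loss for each type of node, and then for each individual attacker.

**Lemma 2.** For every malicious law, MIRA has $\mathbb E[L\mid\mathcal Q]\le V$.

The honest case is harder. The weights $\omega_j$ sum to order $\sqrt m$, so a plain union bound would bring back the penalty in (1). Given an honest law, let $\mathbb P^w$ be the law obtained by reweighting each round by $f_w(x_t)$, with expectation $\mathbb E^w$. Only a narrow range of bets can move the mean of $\theta$ close to $q$. The next lemma makes this precise.

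**Lemma 3.** If $m\ge1$, then for every honest law,
$$\sum_{j=0}^J\omega_j\,\mathbb E^{w_j}\varphi\le 34/\Delta .$$

As a result, the tests used on $A$ spend no more error probability than $\tau$ would have spent there. This is an averaged version of the conditional error principle [18].

**Lemma 4.** For every honest law, MIRA has $\mathbb E[L\mid\mathcal U]\le V$.

For a malicious node, the penalty $-\ln\varphi$ has mean at most $1/4$, so the main remaining cost is the weight of the best bet. Put $\varepsilon_P=0$ if $w_P=1$, and otherwise
$$\varepsilon_P=\min\Big\{\frac12\ln\frac1{1-w_P},\ \frac14\ln(1+b)\Big\}.$$

**Lemma 5.** If $\lambda\le\frac12$, then MIRA has $\mu_P\mathbb E_PN\le b+\varepsilon_P+C$ for every $P$ with mean $q$.

**Theorem 1.** Let $0<u<q<1$, $0<\lambda<1$ and $g,\ell>0$.

(i) The worst-case loss of MIRA is exactly the minimax loss $V$, which satisfies (3) and (4).

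(ii) If $\lambda\le\frac12$, then for every distribution $P$ on $[0,1]$ with mean $q$, the loss of MIRA on a malicious node with i.i.d. scores from $P$ satisfies
$$\frac{\ell\,b}{\mu_P}\ \le\ \mathbb E_PL\ \le\ \frac{\ell\,(b+\varepsilon_P+C)}{\mu_P}.$$
The left inequality holds for every safe policy, including one designed for $P$.

*Proof.* Part (i) follows from Lemmas 1, 2 and 4. The upper bound in (ii) is Lemma 5. For the lower bound, we may assume $\mathbb E_PN<\infty$. Lemma 7 in Appendix B provides an honest distribution $R$ with $\mathrm{KL}(P,R)=K_P$. Lemma 6 with $Y=1$ then gives
$$e^{-b}\ge\mathbb E_Re^{-\gamma N}\ge e^{-\mu_P\mathbb E_PN}.\qquad\blacksquare$$

For each fixed $P$, the quantity $\varepsilon_P$ is bounded as $\lambda\to0$. Knowing the attacker's distribution would therefore save only a bounded expected number of periods.

## V. The price of adaptation

The term $\varepsilon_P$ is large only when the best bet is close to, but smaller than, one. It is necessary at every scale of $1-w_P$.

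**Theorem 2.** There are $s_0,b_0,C>0$, depending only on $u,q$, with the following property. Let $\lambda\le\frac12$, $b\ge b_0$ and $0\le s\le s_0$. For every safe policy, there is a three-point distribution $P$ with mean $q$ such that $s<1-w_P\le s+b^{-1/2}$ and
$$\mu_P\mathbb E_PN\ge b+\min\Big\{\frac12\ln\frac1s,\ \frac14\ln b\Big\}-C .$$

Taking $s=0$, with $\ln(1/0)=\infty$, and using Theorem 1 gives
$$\inf_{N\text{ safe}}\ \sup_P\ \big(\mu_P\mathbb E_PN-b\big)=\tfrac14\ln b+O(1)\qquad(b\to\infty).$$
The same holds when the infimum is restricted to exactly minimax policies.

*Proof.* As in [12], we average over alternatives that must all be distinguished from one honest law.

*The family.* Let $c=(u+q)/2$, and let $P_0$ be the law on $\{c,1\}$ with mean $q$. Put $R_0(x)=uP_0(x)/x$ for $x\in\{c,1\}$, and give the remaining mass to $0$. All three masses are positive, and $R_0$ has mean $u$ and variance $u\Delta$.

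For small $a\ge0$, let $R_a$ be the law on $\{0,c,1\}$ with mean $u$ and variance $u\Delta/(1-a)$. Its masses are affine functions of $1/(1-a)$. Put
$$P_a=f_{1-a}R_a,\qquad p(a)=P_a(0)=aR_a(0).$$
Choose $s_0<1/2$ so that, on $[0,2s_0]$, the masses of $R_a$ are bounded away from zero and $1/C\le p'\le C$.

The law $P_a$ has mean $u+(1-a)\mathrm{Var}(R_a)/u=q$. For $a>0$, the derivative of $w\mapsto\mathbb E_{P_a}\ln f_w(X)$ at $w=1-a$ is $\mathbb E_{R_a}(X/u-1)=0$. Thus $w_{P_a}=1-a$.

Let $\delta=b^{-1/2}$, and take $b_0$ large enough that $\delta\le s_0$. For $a\in(s,s+\delta]$, bounding KL divergence by $\chi^2$ divergence gives
$$0\le\mathrm{KL}(P_a,R_s)-K_{P_a}=\mathrm{KL}(f_{1-a}R_a,\,f_{1-a}R_s)\le C(a-s)^2\le C/b.\tag{5}$$
We may assume $\mathbb E_{P_a}N<\infty$ for all such $a$, since otherwise we are done.

*Estimating the alternative.* Let $n=\lfloor b/(2z)\rfloor$, which is at least $b/C$ for large $b_0$. Since $P_a\le R_a/u$ and the policy is safe,
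$$\mathbb P_{P_a}(N<n)\le u^{-n}e^{\gamma n}e^{-b}\le e^{-b/2}.$$
Let $\hat p$ be the frequency of zeros among the first $n$ scores. Set $\hat v=\sqrt{\hat p}\,\mathbf 1\{N\ge n\}$, which is known at time $N$, and $v(a)=\sqrt{p(a)}$. Using $|\sqrt{\hat p}-\sqrt p|\le|\hat p-p|/\sqrt p$, we obtain
$$\mathbb E_{P_a}|\hat v-v(a)|\le n^{-1/2}+e^{-b/2}\le Cn^{-1/2}.$$

*Averaging.* Write $I_a=(\mathrm{KL}(P_a,R_s)+\gamma)\mathbb E_{P_a}N$. Apply Lemma 6 to $P_a$ and $R_s$ with $Y=e^{-\sqrt n|\hat v-v(a)|}$, and integrate with respect to $v(a)$. Since $\int_{\mathbb R} e^{-\sqrt n|\hat v-v|}\,dv=2/\sqrt n$, safety gives
$$\frac{2e^{-b}}{\sqrt n}\ge\int_s^{s+\delta}e^{-I_a-C}\,dv(a).$$
The bounds on $p'$ give $v(s+\delta)-v(s)\ge\delta/(C\sqrt{s+\delta})$. Hence some $a\in(s,s+\delta]$ has
$$I_a\ge b-\tfrac12\ln(s+\delta)-C.$$
By (2) and (5), $\mu_{P_a}\mathbb E_{P_a}N\ge(1-C/b)I_a$. The claim follows from $s+\delta\le2\max\{s,\delta\}$. $\blacksquare$

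## VI. Conclusion

In the blacklisting model, one policy is exactly optimal in the worst case and optimal up to a constant against each i.i.d. attacker. Its uniform price of adaptation is also optimal up to a constant.

The adaptive guarantee relies on independent scores and exactly known means, both of which belong to the original model. We have not optimised $C$, and for moderate $\lambda$ we may have $m<k$, in which case MIRA coincides with $\tau$. Finding the best constants, and allowing the means to be known only approximately, are natural next steps.

## Appendix A. Proofs

Let $\mathcal F_t$ contain the scores and all coin tosses up to time $t$.

### Proof of Lemma 1

The bits $y_t$ are i.i.d. Bernoulli with mean $u$ or $q$, whatever the score laws are. Write $\mathbb E_u$ and $\mathbb E_q$ for the two cases. Consider any policy on Bernoulli scores with $\mathbb E_qN<\infty$. A change of measure gives $\mathbb E_ue^{-\gamma N}=\mathbb E_qe^{-S_N}$. Also $\Phi(0)\le\sum_t\mathbb E_qe^{-S_t}=1/\lambda$.

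We use a running-maximum argument of a kind standard in optimal stopping [17]. By the strong Markov property,
$$\Phi(0)\,\mathbb E_qe^{-S_N}=\mathbb E_q\sum_{t\ge N}e^{-\max_{N\le i\le t}S_i}\ge\mathbb E_q\sum_{t\ge N}e^{-\bar S_t}.$$
Therefore, for every $a\ge0$,
$$e^{-a}\mathbb E_qN+\Phi(0)\,\mathbb E_qe^{-S_N}\ge\mathbb E_q\sum_{t\ge0}\min\{e^{-a},e^{-\bar S_t}\}=\Phi(a),\tag{6}$$
with equality for $\tau_a$ and $\tau_a^+$. Bernoulli scores are allowed by Assumption 2, so $V$ is at least every ratio in (3).

Let $D(a)=\ell\,\mathbb E_q\tau_a-(g/\lambda)\mathbb E_qe^{-S_{\tau_a}}$. The walk has bounded increments and drift $\mu>0$, so $D$ is finite and tends to infinity. Also $D(0)<0$. By dominated convergence, $D$ is left-continuous, and $D(a+)$ is the same expression for $\tau_a^+$. Hence $h=\sup\{a:D(a)\le0\}$ satisfies $D(h)\le0\le D(h+)$.

Some mixture $\tau$ of $\tau_h$ and $\tau_h^+$ therefore has equal honest and malicious losses. By equality in (6), their common value is the ratio in (3) at $a=h$. This proves (3) and the optimality of $\tau$.

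Put $\zeta=\gamma+\ln(q/u)\le z$. We have $h\le S_\tau\le h+\zeta$ and $e^{-b}=\mathbb E_qe^{-S_\tau}$, so $h\le b\le h+z$. Wald's identity gives $v:=\mu V/\ell=\mathbb E_qS_\tau$. Jensen's inequality and Hoeffding's lemma give $b\le v\le b+\zeta^2/8$. Since $ve^b=g\mu/(\ell\lambda)$, we have $b\le W(g\mu/(\ell\lambda))\le v$, and (4) follows. $\blacksquare$

### Proof of Lemma 2

It suffices to show that $\mathbb E[T\mathbf 1_A]\le\mathbb E[\tau\mathbf 1_A]$.

Let $S'_t$ be the analogue of $S_t$ for the bits $y'_t$. Then $B_m=\frac12(S_m+S'_m)+dM$. Exchanging the two sequences of bits preserves the joint law and the event $A$. Hence
$$\mathbb E[B_m\mathbf 1_A]\ge\mathbb E[(S_m+dk)\mathbf 1_A].$$

By concavity of $\ln f$, the process $B_t-\mu t$ is a submartingale. Also $B_t\le h_1+z$ for $t\le T$. Optional stopping at $T\wedge n$, followed by $n\to\infty$, gives the first inequality in
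$$\mu\,\mathbb E[(T-m)\mathbf 1_A]\le\mathbb E[(h_1+z-B_m)\mathbf 1_A]\le\mathbb E[(h-S_m)\mathbf 1_A]\le\mu\,\mathbb E[(\tau-m)\mathbf 1_A].$$
The second uses $dk\ge2z+\ln2$. The third is Wald's identity together with $S_\tau\ge h$. $\blacksquare$

### Proof of Lemma 3

Let $\sigma^2$ be the average variance of $x_{m+1},\ldots,x_{2m}$ under the honest law, and put $v=\sigma^2/u$. Under $\mathbb P^w$, the scores remain independent and $\mathbb E^w\theta=u+wv$. Thus $Y=\sqrt m(\theta-q)$ has mean $a=\sqrt m(wv-\Delta)$ and variance at most $1/4$. From
$$1+a^2\le2(1+Y^2)\big(1+(Y-a)^2\big),$$
we get $\mathbb E^w\varphi\le\frac52(1+a^2)^{-1}$.

Let $w^\circ=\Delta/v$ if $v\ge\Delta$, and $w^\circ=1$ otherwise. In both cases, $|wv-\Delta|\ge\Delta|w-w^\circ|$ for $w\in[0,1]$. So
$$\mathbb E^w\varphi\le\frac{5/2}{1+\Delta^2J^2(w-w^\circ)^2}.$$

Group the indices $j\ge1$ into cells according to $1-w_j\in(\frac{i-1}J,\frac iJ]$, for $1\le i\le J$. The number of indices in cell $i$ is at most
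$$\sqrt{iJ}-\sqrt{(i-1)J}+1\le2\sqrt{J/i},$$
and each has weight at most $\sqrt{i/J}$. Every cell therefore has total weight at most $2$.

Fix a cell whose closure contains $1-w^\circ$. A cell $r+1$ places away is at distance at least $r/J$ from that point. Counting $j=0$ separately,
$$\sum_j\omega_j\mathbb E^{w_j}\varphi\le\frac52\Big[1+2\Big(1+2\sum_{r\ge0}\frac1{1+\Delta^2r^2}\Big)\Big]\le\frac{35}2+\frac{5\pi}\Delta\le\frac{34}\Delta.\qquad\blacksquare$$

### Proof of Lemma 4

If $m<k$, then $N=\tau$, so assume $m\ge k$. Fix an honest law and put $r_t=\mathbb P(y_t\ne y_t')$.

Reweight each round by $f(y_t)$, or alternatively by $f((y_t+y'_t)/2)$. Both factors have mean one. In both cases the rounds remain independent, and a disagreement at time $t$ has probability $r_tf(1/2)$. The event $A$ thus has the same probability, say $p$, under the two reweighted laws.

Under the first law, the bits $y_t$ have mean $q$, so $\tau<\infty$ almost surely. Since $S_\tau\le h+z$, a change of measure gives
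$$\mathbb E[e^{-\gamma\tau}\mathbf 1_A]\ge e^{-h-z}p=2e^{-h_1}p.\tag{7}$$
Under the honest law, $e^{B_t-\gamma t}$ is a nonnegative martingale. Optional stopping from time $m$ gives
$$\mathbb E[e^{-\gamma T}\mathbf 1_A]\le e^{-h_1}\mathbb E[e^{B_m-\gamma m}\mathbf 1_A]=e^{-h_1}p.\tag{8}$$

Next we show that $\mathbb P^w(A)\le\kappa^kp$ for every $w$. Under $\mathbb P^w$, a disagreement at time $t$ has probability at most $r_t/u=\kappa r_tf(1/2)$. Retain each disagreement independently with probability $1/\kappa$. By stochastic domination, the probability that at least $k$ are retained by time $m$ is at most $p$. It is also at least $\kappa^{-k}\mathbb P^w(A)$, which proves the claim.

Now apply optional stopping from time $2m$ to the nonnegative martingale $e^{Z_t^j-\gamma t}$:
$$\mathbb E[e^{-\gamma T_j}\mathbf 1_A]\le e^{-h_2}\omega_j\,\mathbb E^{w_j}[\varphi\mathbf 1_A]\le e^{-h_2}\kappa^kp\;\omega_j\,\mathbb E^{w_j}\varphi.$$
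The last step uses that $A$ and $\varphi$ depend on disjoint rounds. By Lemma 3, the sum over $j$ is at most $e^{-h_1}p$.

On $A$, we have $e^{-\gamma N}\le e^{-\gamma T}+\sum_je^{-\gamma T_j}$. With (7) and (8), this gives $\mathbb E[e^{-\gamma N}\mathbf 1_A]\le\mathbb E[e^{-\gamma\tau}\mathbf 1_A]$. Off $A$, the two policies agree. $\blacksquare$

### Proof of Lemma 5

All expectations are under $P$. Since $\lambda\le\frac12$, the quantities $z$, $k$ and $h_2-h$ are at most $C$. Lemma 2 gives
$$\mathbb EN\le\mathbb E\tau\le(h+z)/\mu\le C(m+1).\tag{9}$$
This proves the lemma when $m$ is below any fixed constant, so we may assume that $m$ is large.

*Step 1: choosing a bet.* If $w_P=1$, take $j=0$. Otherwise take $j=\lceil J\sqrt{1-w_P}\rceil$. Write $w=w_j$ and $\nu=\mathbb E\ln f_w(X)+\gamma$. We claim that
$$\nu\ge\mu_P-C/m>0,\qquad -\ln\omega_j\le\varepsilon_P+C.\tag{10}$$
The second statement follows from the definition of $\omega_j$ and $m\le Cb$. The first is immediate when $w_P=1$.

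Suppose $w_P<1$. Then $0\le w_P-w\le2j/J^2\le 2/J$, so $w\ge1/C$ by (2). Put $\rho=1-(1-w_P)/f_{w_P}(X)\in[0,1]$. By Lemma 7, $\mathbb E\rho=w_P$. Moreover,
$$\frac{f_w(X)}{f_{w_P}(X)}=(1-\rho)\frac{1-w}{1-w_P}+\rho\,\frac w{w_P}.$$
Concavity of the logarithm gives
$$\mu_P-\nu\le\mathrm{kl}(w_P,w)\le\frac{(w_P-w)^2}{w(1-w)}\le\frac4{wJ^2}\le\frac Cm .$$

Let $N'$ equal $T_j$ on $A$ and $\tau$ on $A^c$. This is a stopping time with $N'\ge N$. The increments of $Z^j$ are integrable with positive mean, and its threshold is bounded because $\varphi\ge1/(1+m)$. So $\mathbb EN'<\infty$, and Wald's identity gives $\nu\,\mathbb EN'=\mathbb EZ^j_{N'}$.

*Step 2: the event $A$.* Since $Z_{2m}^j\le h<h_2$, the threshold is overshot by at most $z$. Also $\mathbb E[-\ln\varphi]\le m\,\mathbb E(\theta-q)^2\le1/4$. Thus
$$\mathbb E[Z^j_{T_j}\mathbf 1_A]\le h\,\mathbb P(A)-\ln\omega_j+C.\tag{11}$$

*Step 3: the event $A^c$.* Let $r=\mathbb P(y_1\ne y_1')=2\,\mathbb E[X(1-X)]$, and put $D_t=f_w(x_t)/f(y_t)-1$. Then $|D_t|\le C$, and $\ln a\le a-1$ gives
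$$Z^j_\tau\le S_\tau+\sum_{t\le\tau}D_t\le h+z+\sum_{t\le\tau}D_t .$$

The function $x\mapsto\mathbb E[D_t\mid x_t=x]$ is a quadratic with bounded coefficients. It therefore differs from its linear interpolant at $0$ and $1$ by at most $Cx(1-x)$. The interpolant has mean
$$q\frac{f_w(1)}{f(1)}+(1-q)\frac{f_w(0)}{f(0)}-1=uf_w(1)+(1-u)f_w(0)-1=0.$$
Hence $|\mathbb ED_t|\le Cr$.

Put $\beta=\mathbb P(\mathrm{Bin}(m-1,r)\le k-1)\ge\mathbb P(A^c)$. For $t\le m$, let $M_{-t}$ count the disagreements in the other $m-1$ rounds. Then
$$\mathbf 1_{A^c}=\mathbf 1\{M_{-t}\le k-1\}-\mathbf 1\{y_t\ne y_t'\}\,\mathbf 1\{M_{-t}=k-1\},$$
and independence gives $|\mathbb E[D_t\mathbf 1_{A^c}]|\le Cr\beta$.

For the later rounds, note that $\mu\,\mathbb E[\tau-m\mid\mathcal F_m]\le h+z-S_m\le Cm$. Wald's identity gives
$$\mathbb E\Big[\mathbf 1_{A^c}\sum_{m<t\le\tau}D_t\Big]=\mathbb ED_1\cdot\mathbb E[(\tau-m)\mathbf 1_{A^c}]\le Cmr\beta .$$
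Finally, $mr\beta=\mathbb E[M\mathbf 1\{M\le k\}]\le k$. Therefore
$$\mathbb E[Z^j_\tau\mathbf 1_{A^c}]\le h\,\mathbb P(A^c)+C.\tag{12}$$

Combining (9)–(12) with $h\le b$ gives
$$\mu_P\mathbb EN\le\nu\,\mathbb EN'+\frac Cm\,\mathbb EN\le b+\varepsilon_P+C.\qquad\blacksquare$$

## Appendix B. Additional results

Both lemmas are standard. The second is part of the duality in [5].

**Lemma 6 (change of measure).** Suppose $\mathrm{KL}(P,R)<\infty$ and $\mathbb E_PN<\infty$. Let $Y>0$ be $\mathcal F_N$-measurable with $\ln Y$ bounded. Then
$$\mathbb E_R[e^{-\gamma N}Y]\ge\exp\big\{-(\mathrm{KL}(P,R)+\gamma)\,\mathbb E_PN+\mathbb E_P\ln Y\big\}.$$

*Proof.* Summing over the finite values of $N$ shows that the left side is at least
$$\mathbb E_P\exp\Big\{-\gamma N-\sum_{t\le N}\ln\frac{dP}{dR}(x_t)+\ln Y\Big\}.$$
Apply Jensen's inequality and Wald's identity. $\blacksquare$

**Lemma 7 (closest honest law).** For every $P$ with mean $q$, there is a distribution $R$ on $[0,1]$ with mean $u$ and $dP/dR=f_{w_P}$. In particular, $\mathrm{KL}(P,R)=K_P$. If $w_P<1$, then $\mathbb E_P[1/f_{w_P}(X)]=1$.

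*Proof.* By (2), $w_P>0$. If $w_P<1$, the first-order condition is $\mathbb E_P[(X-u)/f_{w_P}(X)]=0$. It follows that $dR=dP/f_{w_P}$ has mass one and mean $u$.

If $w_P=1$, then $X>0$ almost surely. The left derivative of the objective at $1$ is nonnegative, and by monotone convergence it equals $\mathbb E_P[1-u/X]$. Hence $(u/x)\,dP$ has mass at most one and first moment $u$. Place the missing mass at $0$. $\blacksquare$
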